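# A short proof of stability and convergence of the Li–Gao–Li–Liu neural network for $l_1$-norm programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives an elementary proof of the main theorem on the neural network of Li, Gao, Li and Liu for $l_1$-norm problems with equality and box constraints. If the problem has an optimal solution, then the network is Lyapunov stable, every trajectory converges to an equilibrium, and the output converges to an optimal solution. Convergence is obtained by completing a square and integrating the multiplier equation once. No invariance principle, Barbalat lemma or composite energy function is used, and the Slater condition is not needed.

*Keywords:* Neural network; $l_1$-norm programming; Stability; Convergence

## 1. Introduction

We study the problem

$$\begin{cases}\min & \|x\|_1\\ \text{s.t.} & Dx=d,\ \ l\le x\le h,\end{cases}\tag{1}$$

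with unknown $x\in R^n$ and data $D\in R^{m\times n}$, $d\in R^m$ and $l\le h$.

Problems of this kind arise in sparse signal recovery, and several recurrent networks have been designed to solve them in real time (see [1–3]). Li, Gao, Li and Liu [1] found a network for (1) with only $m+n$ state variables. Their main theorem, proved under the Slater condition, says that it is Lyapunov stable and converges to an exact optimal solution from every starting point.

The difficulty in such a theorem is that the derivative of the distance to an equilibrium can vanish at points that are not equilibria. For related primal–dual flows, Cherukuri et al. [4] and You and Mallada [5] overcome this with LaSalle's invariance principle. Saoud [6] instead adds a cross term and a Bregman term to the squared distance, and then uses Barbalat's lemma.

We show that the network of [1] needs neither device. The decrease of the distance forces the output to be almost constant on long time intervals. The multiplier integrates the constraint residual over these intervals and stays bounded, so the residual tends to zero. This is a single inequality, (9) below.

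Our only assumption is that (1) has an optimal solution. The rank of $D$ is arbitrary, and $l_i=-\infty$ or $h_i=+\infty$ is allowed. We write $\|\cdot\|$ for the Euclidean norm and its induced matrix norm, and $P_U$ for the projection onto a closed convex set $U$. Put $\Omega_1=\{x\in R^n\mid l\le x\le h\}$ and $\Omega_2=[-1,1]^n$. Each of the maps $Q=P_{\Omega_1}$ and $Q=I-P_{\Omega_2}$ acts coordinatewise by nondecreasing 1-Lipschitz functions. Hence $Q$ is 1-Lipschitz and

$$(a-b)^T(Q(a)-Q(b))\ge\|Q(a)-Q(b)\|^2,\qquad a,b\in R^n.\tag{2}$$

Section 2 recalls the network, compares methods of proof and proves the theorem. Section 3 gives an example, and Section 4 concludes.

## 2. Model and stability

### 2.1. The model

For a state $z=(u,\mu)\in R^n\times R^m$, set

$$x=u-P_{\Omega_2}(u),\qquad w=2x-u+D^T\mu,\qquad v=P_{\Omega_1}(w).\tag{3}$$

The network of [1, Eqs. (7)–(8)] has output $x$ and state equation

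$$\frac{dz}{dt}=-\rho F(z),\qquad F(z)=\begin{pmatrix}x-v\\ Dv-d\end{pmatrix},\tag{4}$$

where $\rho>0$. Let $\mathcal K^*=\{z\mid F(z)=0\}$ be its set of equilibria. The following lemma corresponds to Lemmas 1–2 of [1]. We prove it without the Slater condition.

**Lemma 1.** *The optimal solutions of (1) are exactly the outputs of the points of $\mathcal K^*$. In particular, $\mathcal K^*\ne\emptyset$.*

**Proof.** For proper polyhedral convex functions whose domains have a common point, the subdifferential of the sum is the sum of the subdifferentials [7, Theorem 23.8]. Apply this to $\|\cdot\|_1$ and the indicator functions of $\Omega_1$ and $\{x\mid Dx=d\}$. It shows that a feasible $x$ is optimal if and only if $D^T\mu-s$ lies in the normal cone of $\Omega_1$ at $x$ for some $\mu\in R^m$ and $s\in\partial\|x\|_1$.

Moreover, $s\in\partial\|x\|_1$ is equivalent to $s=P_{\Omega_2}(x+s)$: both say that $|s_i|\le1$ for all $i$, with $s_i=\operatorname{sign}x_i$ when $x_i\ne0$. Thus $x$ is optimal if and only if, for some $s$ and $\mu$,

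$$s=P_{\Omega_2}(x+s),\qquad x=P_{\Omega_1}(x-s+D^T\mu),\qquad Dx=d.$$

With $u=x+s$, these equations read $x=u-P_{\Omega_2}(u)$, $x=v$ and $Dx=d$. They say that $(u,\mu)$ is an equilibrium with output $x$. □

### 2.2. Proof comparisons

The shortest established route that we know is the one in [5, Theorem 1]: take the squared distance as Lyapunov function, apply the invariance principle, and identify the largest invariant set. Adapted to (4), it would start from Lemma 2 below. It would then use the invariance of limit sets, which rests on continuous dependence on initial data, to pass to limiting trajectories with constant $u$. Finally it would show that $\mu$ is affine and bounded on these trajectories, hence constant. Our inequality (9) carries out this last step on the given trajectory, so the passage to limiting trajectories and the theory behind it are removed.

The method of [6, Theorems 3.1 and 3.3], developed for a different $l_1$ flow, also avoids the invariance principle. It needs a three-term energy with a tuned parameter, a nonsmooth chain rule and a uniform continuity argument. Here the only function differentiated along a trajectory is the squared distance.

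The ingredients of our proof are classical. Lemma 2 is the firm nonexpansiveness computation for Douglas–Rachford splitting [8] with a multiplier term added, and we claim no novelty for it. Bounding a slowly varying derivative by a long difference quotient is the idea behind the inequalities of Landau, Hadamard and Littlewood (see [9]). Passing from one cluster point to convergence is the usual Fejér argument, used also in [5,6]. The contribution is to combine them into a direct proof for (4).

The text of [1] available to us ends before its stability analysis. We therefore prove the theorem as announced in its abstract and introduction, together with well-posedness and convergence of the full state, and make no line-by-line comparison with its proof.

### 2.3. Stability analysis

**Lemma 2.** *For all $z\in R^{n+m}$ and $z^*\in\mathcal K^*$,*

$$(z-z^*)^TF(z)\ge\|x-v\|^2.\tag{5}$$

**Proof.** Let $\Delta$ denote the value of a quantity at $z$ minus its value at $z^*$. Since $F(z^*)=0$, we have $x-v=\Delta x-\Delta v$ and $Dv-d=D\Delta v$. By (3), $D^T\Delta\mu=\Delta w-2\Delta x+\Delta u$. Using (2) twice, we obtain

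$$\begin{aligned}(z-z^*)^TF(z)&=\Delta u^T(\Delta x-\Delta v)+(\Delta w-2\Delta x+\Delta u)^T\Delta v\\ &=\Delta u^T\Delta x-2\Delta x^T\Delta v+\Delta w^T\Delta v\\ &\ge\|\Delta x\|^2-2\Delta x^T\Delta v+\|\Delta v\|^2=\|x-v\|^2.\qquad\square\end{aligned}$$

**Theorem 1.** *Suppose that (1) has an optimal solution, and let $\rho>0$. Then:*

(i) *For every starting point, (4) has a unique solution $z(t)$ on $[0,\infty)$.*

(ii) *Every equilibrium is Lyapunov stable.*

(iii) *Every solution $z(t)$ converges to a point of $\mathcal K^*$, and its output $x(t)$ converges to an optimal solution of (1).*

*In particular, if the equilibrium is unique, then it is globally asymptotically stable.*

**Proof.** The map $F$ is globally Lipschitz, which gives (i). After rescaling time we may take $\rho=1$, so that

$$\dot u=v-x,\qquad\dot\mu=d-Dv.\tag{6}$$

By Lemma 2, for every $z^*\in\mathcal K^*$,

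$$\frac{d}{dt}\|z-z^*\|^2\le-2\|\dot u\|^2.\tag{7}$$

Thus the distance to each equilibrium is nonincreasing, which proves (ii). By Lemma 1 we can fix some $z^*\in\mathcal K^*$. With $r=\|z(0)-z^*\|$, (7) gives

$$\|z(t)-z^*\|\le r,\qquad\int_0^\infty\|\dot u\|^2\,d\tau<\infty.\tag{8}$$

We next show that $Dx(t)\to d$. For $T>0$, integrating the second equation of (6) yields

$$T(Dx(t)-d)=\mu(t)-\mu(t+T)+D\int_t^{t+T}(x(t)-v(\tau))\,d\tau.$$

Since $v=x+\dot u$ and $x$ is a 1-Lipschitz function of $u$, the integrand has norm at most $\|u(t)-u(\tau)\|+\|\dot u(\tau)\|$. The first of these terms is at most the integral of $\|\dot u\|$ over $[t,t+T]$. Therefore

$$T\|Dx(t)-d\|\le\|\mu(t)-\mu(t+T)\|+(T+1)\|D\|\int_t^{t+T}\|\dot u\|\,d\tau.\tag{9}$$

The first term on the right is at most $2r$. For fixed $T$, the second tends to $0$ as $t\to\infty$, by (8) and the Cauchy–Schwarz inequality. Hence $\limsup_{t\to\infty}\|Dx(t)-d\|\le2r/T$. As $T$ is arbitrary, $Dx(t)\to d$.

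By (8), there are times $t_k\to\infty$ such that $\dot u(t_k)\to0$ and $z(t_k)$ converges to some $\bar z$. By continuity, $v=x$ and $Dx=d$ hold at $\bar z$, so $\bar z\in\mathcal K^*$. Then $\|z(t)-\bar z\|$ is nonincreasing by (7) and tends to $0$ along $t_k$. Thus $z(t)\to\bar z$, and $x(t)$ tends to the output of $\bar z$, which is optimal by Lemma 1. This proves (iii). The last assertion follows from (ii) and (iii). □

The proof of the main theorem is now complete. Unlike the invariance principle, (9) is quantitative, and with a standard error bound it also gives a rate. Error bounds are used for the same purpose, for other primal–dual flows, in [10].

**Corollary 1.** *Under the assumptions of Theorem 1, each trajectory converges exponentially, with constants that may depend on its starting point.*

**Proof.** Take $\rho=1$ and let $\delta(t)=\operatorname{dist}(z(t),\mathcal K^*)$, which is nonincreasing by (7). Robinson's theorem [11] states that for a piecewise affine map $F$ with nonempty zero set $\mathcal K^*$, there are $\kappa,\varepsilon>0$ such that $\operatorname{dist}(z,\mathcal K^*)\le\kappa\|F(z)\|$ whenever $\|F(z)\|\le\varepsilon$. Enlarging $\kappa$ so that $\kappa\ge\delta(0)/\varepsilon$ makes this bound valid along the whole trajectory. Put $T=4\kappa$ and $L=T+1$.

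Fix $t$, let $z^*$ be an equilibrium nearest to $z(t)$, and put $E=(\int_t^{t+L}\|\dot u\|^2d\tau)^{1/2}$. By (7), the trajectory stays within $\delta(t)$ of $z^*$ after time $t$, and $2E^2\le\delta(t)^2-\delta(t+L)^2$. Choose $\sigma\in[t,t+1]$ with $\|\dot u(\sigma)\|\le E$. Since $\|F(z)\|\le(1+\|D\|)\|\dot u\|+\|Dx-d\|$, inequality (9) at time $\sigma$ gives

$$\delta(t+L)\le\delta(\sigma)\le\kappa\|F(z(\sigma))\|\le\tfrac12\delta(t)+cE,$$

where $c=\kappa(1+\|D\|+\|D\|L/\sqrt T)$. Squaring, we get

$$\delta(t+L)^2\le\tfrac12\delta(t)^2+c^2\big(\delta(t)^2-\delta(t+L)^2\big),\quad\text{so}\quad\delta(t+L)^2\le\frac{c^2+1/2}{c^2+1}\,\delta(t)^2.$$

Hence $\delta$ decays exponentially. Finally, the limit $\bar z$ satisfies $\|z(t)-\bar z\|\le\|z(t)-z^*\|+\|z^*-\bar z\|\le2\delta(t)$. □

## 3. Illustrative example

The following example shows why a step beyond Lemma 2 is needed.

**Example 1.** Minimize $|x|$ subject to $x=1$ and $-3\le x\le3$. The point $z^*=(2,1)$ is an equilibrium. Put $a=u-2$ and $b=\mu-1$. In the disc $a^2+b^2<1$, (3) gives $x=1+a$ and $v=1+a+b$, so

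$$F(z)=(-b,\ a+b)^T,\qquad(z-z^*)^TF(z)=b^2=|x-v|^2.$$

Thus (5) holds with equality. Its right-hand side cannot be replaced by any positive multiple of $\|F(z)\|^2$, as the points with $b=0\ne a$ show. The quantity that (5) misses is $a=Dx-d$, which is exactly the one that (9) controls.

## 4. Conclusion

Whenever (1) has an optimal solution, the stability and global convergence of the network of [1] follow from the optimality conditions and two elementary inequalities. Inequality (5) gives stability and the square integrability of $\dot u$, and (9) turns these into feasibility in the limit. Combined with Robinson's error bound, the same inequalities give exponential convergence of each trajectory.

## References

[1] C. Li, X. Gao, Y. Li, R. Liu, A new neural network for $l_1$-norm programming, Neurocomputing 202 (2016) 98–103.

[2] X. Hu, C. Sun, B. Zhang, Design of recurrent neural networks for solving constrained least absolute deviation problems, IEEE Trans. Neural Netw. 21 (7) (2010).

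[3] H. Wang, R. Feng, C.-S. Leung, Fast $L_1$-minimization algorithm for sparse approximation based on an improved LPNN-LCA framework, arXiv:1805.11949, 2018.

[4] A. Cherukuri, E. Mallada, J. Cortés, Asymptotic convergence of constrained primal-dual dynamics, Syst. Control Lett. 87 (2016) 10–15.

[5] P. You, E. Mallada, Saddle flow dynamics: observable certificates and separable regularization, arXiv:2009.14714, 2020.

[6] H. Saoud, Explicit criteria for finite-time identification in sparse primal–dual dynamics, arXiv:2610.24163, 2026.

[7] R.T. Rockafellar, Convex Analysis, Princeton University Press, Princeton, 1970.

[8] P.-L. Lions, B. Mercier, Splitting algorithms for the sum of two nonlinear operators, SIAM J. Numer. Anal. 16 (1979) 964–979.

[9] R. Redheffer, W. Walter, Inequalities involving derivatives, Pacific J. Math. 85 (1) (1979).

[10] I.K. Ozaslan, P. Patrinos, M.R. Jovanović, Stability of primal-dual gradient flow dynamics for multi-block convex optimization problems, arXiv:2408.15969, 2024.

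[11] S.M. Robinson, Some continuity properties of polyhedral multifunctions, Math. Program. Stud. 14 (1981) 206–214.
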